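# Minimax rates for stochastic non-convex optimization with biased noisy gradient oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhavsar and Prashanth introduced gradient oracles whose bias is controlled by a perturbation constant and a batch size. For a smooth non-convex objective with $\|\nabla f\|_1\le B$, their main theorem gives $\mathbb E\|\nabla f\|^2\le\epsilon$ with $O(\epsilon^{-3})$ oracle calls and $O(\epsilon^{-6})$ samples. We determine both minimax complexities up to absolute constants, provided the dimension $d$ and the ratio $B^2/\epsilon$ exceed polylogarithmic thresholds. With $s=\min\{d,B^2/\epsilon\}$ and the other parameters fixed, they are $\Theta(\sqrt s\,\epsilon^{-5/2})$ and $\Theta(s^2\epsilon^{-4})$. If the Hessian is Lipschitz, they drop to $\Theta(\sqrt s\,\epsilon^{-9/4})$ and $\Theta(s^2\epsilon^{-15/4})$. The upper bounds hold in every dimension. The lower bounds cover all randomized algorithms, with adaptively chosen perturbation constants and batch sizes. They rest on a new hard function whose gradient is everywhere within a polylogarithmic factor of the target accuracy, and whose descent directions can be concealed by a small coordinatewise bias.

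**Index Terms:** biased gradient oracle, non-convex stochastic optimization, minimax lower bound, sample complexity.

## I. Introduction

We study the search for a stationary point of a smooth function from gradient estimates that are both noisy and biased. Such estimates arise when one takes finite differences of an objective that is itself estimated from a batch of samples, as in the optimization of risk measures. A smaller perturbation reduces the finite-difference error but amplifies the estimation error, which must then be offset by a larger batch.

Bhavsar and Prashanth [1] model this situation by two oracles, (O1) and (O2), recalled in Section II. Their main result [1, Theorem 1] concerns the randomized stochastic gradient (RSG) algorithm under (O1). It bounds the expected squared gradient after $N$ calls by $O(N^{-1/3}+dN^{-4/3})$. The leading term has no explicit dependence on $d$, because the bias is bounded in $\ell_\infty$ and the gradient in $\ell_1$. No lower bound for non-convex objectives accompanies this result.

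We find the best possible rate in this model. Let $L$ be the smoothness constant, $D$ the initial gap, $B$ the gradient bound, and $c_1,c_2$ the bias and variance constants of (O1). The minimax rate is

$$
\frac{LD}{N}+\min\left\{\Big(\frac{BLDc_1c_2}{N}\Big)^{1/3},\ \Big(\frac{\sqrt d\,LDc_1c_2}{N}\Big)^{2/5}\right\},\tag{1}
$$

subject to the conditions of Corollary 1. Table I lists the corresponding complexities.

**Table I.** Cost of reaching $\mathbb E\|\nabla f\|^2\le\epsilon$, with $s=\min\{d,B^2/\epsilon\}$ and all parameters other than $d,\epsilon$ fixed. Our upper bounds hold for every $d$. Our lower bounds hold for small $\epsilon$ and $d\ge C\log^3(1/\epsilon)$.

| Lipschitz derivative | Oracle | Iteration complexity | Sample complexity | Reference |
|---|---|---|---|---|
| Gradient | (O1) | $O(\epsilon^{-3})$ | $O(\epsilon^{-6})$ | [1], fixed $d$ |
| Gradient | (O2) | $O(\epsilon^{-2})$ | $O(\epsilon^{-6})$ | [1], fixed $d$ |
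| Gradient | (O1) | $\Theta(\sqrt s\,\epsilon^{-5/2})$ | $\Theta(s^2\epsilon^{-4})$ | Theorems 1, 3 |
| Gradient | (O2) | $\Theta(\epsilon^{-2})$ | $\Theta(s^2\epsilon^{-4})$ | Theorems 1, 3 |
| Hessian | (O1) | $\Theta(\sqrt s\,\epsilon^{-9/4})$ | $\Theta(s^2\epsilon^{-15/4})$ | Theorems 2, 3 |
| Hessian | (O2) | $\Theta(\epsilon^{-7/4})$ | $\Theta(s^2\epsilon^{-15/4})$ | Theorems 2, 3 |

On the algorithmic side, we show that RSG attains (1) under the hypotheses of [1]. We then consider objectives with a Lipschitz Hessian, the kind of third-order regularity that [1] uses to derive (O1). For these, a different algorithm attains $O(\min\{N^{-4/11},d^{2/9}N^{-4/9}\})$, which improves on $N^{-1/3}$ however large $d$ is.

Our main contribution is the matching lower bound, which holds for an arbitrary tradeoff among bias, variance and cost. It shows that the gradient bound replaces $d$ by $s$ and brings no further gain. It also shows that varying the oracle parameters during a run saves at most a constant factor under (O1) or (O2).

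*Related work.* RSG is due to Ghadimi and Lan [2]. The $N^{-2/5}$ branch of the upper bound (1) follows from the analysis of Ajalloeian and Stich [3], and this exponent is also known in zeroth-order optimization [4]. We claim no novelty for that branch. Hu et al. [5] prove minimax lower bounds for convex objectives under a bias–variance tradeoff. Algorithms for other oracles with controllable bias appear in [6], [7].

The closest non-convex lower bound is that of Shyam and Bullins [8]. It treats zero-respecting algorithms and one fixed bias level, measured in the Euclidean norm. Here the algorithm is unrestricted and selects the bias level at every call, the bias is coordinatewise, and the hard function must obey an $\ell_1$ gradient bound.

We borrow the idea of a chain of hidden random directions from Carmon et al. [9], and that of revealing each direction only with small probability from Arjevani et al. [10]. The gradients of those chains can grow like the square root of the chain length, which is too large for our purpose. Kornowski's lower bound for Lipschitz functions [11] requires a comparable Lipschitz constant. For exact oracles, gradient descent is now known to be optimal in dimension seven [12], and up to logarithms in dimension six [13]. The construction in [12], like ours, is recursive and indexed by a tree. Those two results do not address noise or bias.

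Our second algorithm adapts the online-to-non-convex conversion of Cutkosky, Mehta and Orabona [14], which takes $O(\epsilon^{-7/4})$ calls when the oracle is unbiased. To tolerate bias, we confine its steps to the approximately sparse vectors familiar from compressed sensing [15].

Section II defines the oracles and the complexity measures. Sections III and IV state the upper and lower bounds. Section V contains the proofs, and Section VI concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, or the operator norm of a multilinear form. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$.

## II. Biased gradient oracles

### A. Oracle definitions

Let $f:\mathbb R^d\to\mathbb R$ be the objective. A *profile* is a set of settings $\theta$, each with a bias level $b(\theta)\ge0$, a variance level $\sigma^2(\theta)\ge0$ and a cost $\kappa(\theta)\ge1$. On input $(x,\theta)$, an oracle with this profile uses fresh randomness to return a vector $g$ such that

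$$
\|\mathbb Eg-\nabla f(x)\|_\infty\le b(\theta),\qquad \mathbb E\|g-\mathbb Eg\|^2\le\sigma^2(\theta).
$$

In the oracles of [1], $\theta=(\eta,m)$ consists of a perturbation constant $\eta>0$ and an integer batch size $m\ge1$.

- **(O1)** $\ b=c_1\eta^2+\dfrac{c_3}{\eta\sqrt m}$ and $\sigma^2=\dfrac{c_2}{\eta^2}$.
- **(O2)** $\ b=c_1\eta+\dfrac{c_3}{\eta\sqrt m}$ and $\sigma^2=c_2\eta^2+\tilde c_2$.

All constants are positive. For any $t>0$, the following settings have bias at most $t$:

$$
\begin{aligned}
\text{(O1):}\quad&\eta=\sqrt{\frac{t}{2c_1}},&m&=\Big\lceil \frac{8c_1c_3^2}{t^3}\Big\rceil,&\sigma^2&=\frac{2c_1c_2}{t};\\
\text{(O2):}\quad&\eta=\frac{t}{2c_1},&m&=\Big\lceil \frac{16c_1^2c_3^2}{t^4}\Big\rceil,&\sigma^2&=\tilde c_2+\frac{c_2t^2}{4c_1^2}.
\end{aligned}\tag{2}
$$

### B. Performance metrics

An algorithm knows the profile and the parameters of the function class. It chooses each query $(x,\theta)$, its stopping time and its output $\hat x$ as measurable functions of a random seed and the previous answers. It has *budget* $Q$ if the total cost of its queries never exceeds $Q$.

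**Definition 1.** The *minimax cost* of a class $\mathcal F$ at accuracy $\epsilon$ is the infimum of the budgets with which some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ for every $f\in\mathcal F$ and every oracle with the given profile. Under (O1) or (O2), it is called the *iteration complexity* when $\kappa=1$, and the *sample complexity* when $\kappa=m$.

## III. Stochastic non-convex optimization

We assume $f(0)-\inf f\le D$ throughout, and use the following conditions.

- **(A1)** $\nabla f$ is $L$-Lipschitz.
- **(A2)** $\|\nabla f(x)\|_1\le B$ for all $x$.
- **(A3)** $\nabla^2f$ is $L_2$-Lipschitz.

Let $\mathcal F_1$ be the class defined by (A1) and (A2), which is the class studied in [1]. For $\mathcal F_1$ we allow $B=\infty$. Let $\mathcal F_2$ be the class defined by (A2) and (A3). Put

$$
s=\min\Big\{d,\frac{B^2}{\epsilon}\Big\},\quad
\beta=\sqrt{\frac\epsilon s}=\max\Big\{\sqrt{\frac\epsilon d},\frac\epsilon B\Big\},\quad
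T_1=\frac{LD}{\epsilon},\quad T_2=\frac{\sqrt{L_2}\,D}{\epsilon^{3/4}}.
$$

The quantity $\beta$ will turn out to be the largest useful bias, up to a constant factor.

### A. Objectives with a Lipschitz gradient

> **Algorithm 1: RSG [1], [2]**
>
> **Input:** horizon $N$, stepsize $\gamma$, setting $\theta$.
>
> 1. Set $x_1=0$.
> 2. For $t=1,\dots,N$, obtain $g_t$ from the query $(x_t,\theta)$ and set $x_{t+1}=x_t-\gamma g_t$.
> 3. Return $x_R$, with $R$ uniform on $\{1,\dots,N\}$.

**Theorem 1 (RSG).** Let $f\in\mathcal F_1$.

(i) Let $\epsilon>0$, let $b(\theta)\le\beta/6$, and write $\sigma^2=\sigma^2(\theta)$. If

$$
\gamma=\frac1{L(1+3\sigma^2/\epsilon)},\qquad N\ge6T_1\Big(1+\frac{3\sigma^2}\epsilon\Big),
$$

then $\mathbb E\|\nabla f(x_R)\|^2\le\epsilon$.

(ii) Under (O1), for every $N\ge1$ there are $\gamma,\eta,m$ for which $\mathbb E\|\nabla f(x_R)\|^2$ is at most $12$ times the quantity (1).

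*Proof.* See Section V-A. ∎

**Remark 1.** The first branch of (1) contains no $d$, so it remains informative when $d\ge N^{4/3}$, where the bound of [1] does not tend to zero. The second branch does not need (A2). With the other parameters fixed, the branches cross when $d$ is of order $N^{1/3}$.

### B. Objectives with a Lipschitz Hessian

Define

$$
\mathcal U=\{u:\|u\|\le1,\ \|u\|_1\le2\sqrt s\},\qquad \|a\|_{\mathcal U}=\max_{u\in\mathcal U}\langle a,u\rangle,
$$

and let $\Pi$ be the Euclidean projection onto $\mathcal U$.

> **Algorithm 2: Online descent with approximately sparse steps**
>
> **Input:** integers $J,M$, radius $r$, stepsize $\alpha$, setting $\theta$.
>
> 1. Starting from $x=0$, run $J$ epochs. Each epoch resets $u=0$ and repeats the following $M$ times:
>    - Draw $\omega$ uniformly from $[0,1]$ and query $z=x+\omega(r/M)u$, obtaining $g$.
>    - Set $x\leftarrow x+(r/M)u$, and then $u\leftarrow\Pi(u-\alpha g)$.
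> 2. Pick an epoch uniformly at random. The average of its query points is a candidate.
> 3. Produce three independent candidates by steps 1–2. Average $M$ fresh oracle answers at each.
> 4. Return the candidate $\hat x$ whose average has the smallest norm $\|\cdot\|_{\mathcal U}$.

The selection among independent runs follows the two-phase scheme of [2].

**Theorem 2 (Algorithm 2).** Let $f\in\mathcal F_2$, $b(\theta)\le\beta/80$ and $G^2=B^2+\sigma^2(\theta)$. Take

$$
J=\lceil64T_2\rceil,\qquad M=\Big\lceil\frac{1600G^2}\epsilon\Big\rceil,\qquad r^2=\frac{\sqrt\epsilon}{10L_2},\qquad\alpha=\frac1{G\sqrt M}.
$$

Then Algorithm 2 makes $3(J+1)M$ calls, and $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$.

*Proof.* See Section V-B. ∎

Under (O1), the setting (2) gives iteration complexity $O(\min\{\sqrt d\,\epsilon^{-9/4},\epsilon^{-11/4}\})$ when the other parameters are fixed.

## IV. Minimax lower bounds

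For any profile, define

$$
\Gamma(t)=\inf\Big\{\kappa(\theta)\Big(1+\frac{\sigma^2(\theta)}\epsilon\Big):\ b(\theta)\le t\Big\},
$$

with $\inf\emptyset=\infty$. Up to a constant, this is the cost of obtaining one gradient estimate with bias $t$ and variance $\epsilon$ by averaging calls at a single setting.

**Theorem 3 (Lower bound).** There is an absolute constant $C$ with the following property. Fix a profile, $q\in\{1,2\}$ and $Q\ge1$. Suppose that

$$
T_q\ge C,\qquad d\ge C\log^3(QT_q),\qquad B^2/\epsilon\ge C\log^{10}(QT_q).\tag{3}
$$

If $Q\le T_q\,\Gamma(C\beta)/C$, then for every algorithm with budget $Q$ there are $f\in\mathcal F_q$ and an oracle with the given profile such that

$$
\mathbb P\big(\|\nabla f(\hat x)\|^2\ge4\epsilon\big)\ge\tfrac12 .
$$

In particular, $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon$.

*Proof.* See Section V-C. ∎

**Corollary 1 (Minimax complexities).** Define

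$$
\begin{aligned}
\text{(O1):}\quad&\sigma_*^2=c_1c_2/\beta,&m_*&=1+c_1c_3^2/\beta^3;\\
\text{(O2):}\quad&\sigma_*^2=\tilde c_2,&m_*&=1+c_1^2c_3^2/\beta^4,
\end{aligned}
$$

and let $N_*=T_q(1+\sigma_*^2/\epsilon)$. Suppose (3) holds with $Q=N_*m_*$. Under (O2), suppose also that $c_2\beta^2\le c_1^2\tilde c_2$. If $q=2$, suppose also that $B^2\le\sigma_*^2$.

Then, up to absolute constants, the iteration complexity of $\mathcal F_q$ is $N_*$ and its sample complexity is $N_*m_*$. Algorithm $q$ attains both at once.

*Proof.* See Section V-D. ∎

**Remark 2.** Fix all parameters except $d$ and $\epsilon$. For small $\epsilon$, condition (3) asks only that $d$ exceed a constant multiple of $\log^3(1/\epsilon)$. The two additional conditions in the corollary are used only for the upper bounds, and their failure would change only the constants in Table I. For $q=1$ under (O1), solving $N_*=N$ for $\epsilon$ gives (1) up to a constant factor.

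**Remark 3.** The difficulty in Theorem 3 is the interaction of the two norms. A direction of length $\sqrt\epsilon$ can be erased by a coordinatewise bias $\beta$ only if it is spread over at least $s$ coordinates. When $s=B^2/\epsilon$, one such direction already uses the whole allowance in (A2). The hard function must therefore contain about $T_q$ of these directions, while its gradient at every point has an $\ell_1$ norm comparable to that of just one.

## V. Convergence proofs

### A. Proof of Theorem 1

We first bound the error for arbitrary parameters.

**Proposition 1.** Let $f\in\mathcal F_1$, $0<\gamma\le1/L$, $b=b(\theta)$ and $\sigma^2=\sigma^2(\theta)$. Then

$$
\mathbb E\|\nabla f(x_R)\|^2\le\frac{2D}{\gamma N}+L\gamma\sigma^2+\min\{db^2,2Bb\}.
$$

*Proof.* Condition on $x_t$. Write $g_t=a+e+\zeta$, where $a=\nabla f(x_t)$, $\|e\|_\infty\le b$ and $\mathbb E\zeta=0$. As in [3], (A1) and $L\gamma\le1$ give

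$$
\begin{aligned}
\mathbb Ef(x_{t+1})-f(x_t)&\le-\gamma\langle a,a+e\rangle+\frac\gamma2\|a+e\|^2+\frac{L\gamma^2\sigma^2}2\\
&\le-\frac\gamma2\|a\|^2+\frac{\gamma db^2}2+\frac{L\gamma^2\sigma^2}2 .
\end{aligned}
$$

Alternatively, (A2) makes $f$ $B$-Lipschitz in $\ell_\infty$, so

$$
f(x_{t+1})\le f\big(x_t-\gamma(a+\zeta)\big)+\gamma Bb .
$$

Applying the first computation with $e=0$ to the right side shows that $db^2$ may be replaced by $2Bb$. Take the better bound, sum over $t$, and divide by $\gamma N/2$. ∎

*Proof (Theorem 1).* In part (i), each of the three terms in Proposition 1 is at most $\epsilon/3$.

For part (ii), let $\epsilon$ be $12$ times (1), and use (2) with $t=\beta/6$. Then $\sigma^2=12c_1c_2/\beta$, and

$$
6T_1\Big(1+\frac{3\sigma^2}\epsilon\Big)=\frac{6LD}\epsilon+216\,LDc_1c_2\min\Big\{\frac{\sqrt d}{\epsilon^{5/2}},\frac B{\epsilon^3}\Big\}\le\frac N2+\frac{216N}{12^{5/2}}\le N .
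$$

Thus part (i) applies. ∎

### B. Proof of Theorem 2

Write $b=b(\theta)$ and $\sigma=\sigma(\theta)$. We have $\|a\|_{\mathcal U}\le\min\{\|a\|,2\sqrt s\|a\|_\infty\}$ for every $a$.

If $\|a\|_1\le B$ and $\|a\|^2\ge\epsilon/4$, then $\|a\|_1/\|a\|\le\min\{\sqrt d,2B/\sqrt\epsilon\}\le2\sqrt s$. In that case $a/\|a\|\in\mathcal U$. Hence, for every $x$,

$$
\|\nabla f(x)\|^2\le\epsilon/4+\|\nabla f(x)\|_{\mathcal U}^2 .\tag{4}
$$

**Proposition 2.** With $\alpha=1/(G\sqrt M)$, each candidate $\bar z$ satisfies

$$
\mathbb E\|\nabla f(\bar z)\|_{\mathcal U}\le\frac D{rJ}+\frac{L_2r^2}2+\frac{2G}{\sqrt M}+4\sqrt s\,b .
$$

*Proof.* Index the steps of one epoch by $t=1,\dots,M$. Write $g_t=a_t+e_t+\zeta_t$, where $a_t=\nabla f(z_t)$, $\|e_t\|_\infty\le b$, and $\zeta_t$ has mean zero given $z_t$ and the past.

For $u\in\mathcal U$, optimality of the projection gives

$$
2\alpha\langle g_t,u_{t+1}-u\rangle\le\|u_t-u\|^2-\|u_{t+1}-u\|^2-\|u_t-u_{t+1}\|^2 .
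$$

We also have $|\langle e_t,u_{t+1}-u\rangle|\le4\sqrt s\,b$ and

$$
\langle a_t+\zeta_t,u_t-u_{t+1}\rangle\le\frac\alpha2\|a_t+\zeta_t\|^2+\frac{\|u_t-u_{t+1}\|^2}{2\alpha}.
$$

Combine these inequalities, sum over $t$, use $u_1=0$, and maximize over $u$. This yields

$$
\sum_t\langle a_t+\zeta_t,u_t\rangle+\Big\|\sum_t(a_t+\zeta_t)\Big\|_{\mathcal U}\le\frac1{2\alpha}+\frac\alpha2\sum_t\|a_t+\zeta_t\|^2+4M\sqrt s\,b .
$$

Since $z_t$ is uniform on the segment from $x_t$ to $x_{t+1}$,

$$
\mathbb E[f(x_{t+1})-f(x_t)]=\frac rM\,\mathbb E\langle a_t+\zeta_t,u_t\rangle .
$$

Moreover, $\mathbb E\|a_t+\zeta_t\|^2\le G^2$ and $\mathbb E\|\sum_t\zeta_t\|\le G\sqrt M$. Therefore

$$
\mathbb E\Big\|\frac1M\sum_ta_t\Big\|_{\mathcal U}\le\frac{\mathbb E[f(x_1)-f(x_{M+1})]}r+\frac{2G}{\sqrt M}+4\sqrt s\,b .
$$

The points $z_t$ lie on a path of length at most $r$, so each is within $r$ of their average $\bar z$. Expand $\nabla f$ at $\bar z$. The linear terms cancel on averaging, and (A3) gives

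$$
\Big\|\frac1M\sum_ta_t-\nabla f(\bar z)\Big\|\le\frac{L_2r^2}2 .
$$

Finally, average over the epochs. The function differences telescope to at most $D$. ∎

*Proof (Theorem 2).* Each term in Proposition 2 is at most $\sqrt\epsilon/20$. Let $X_1,X_2,X_3$ be the $\mathcal U$-norms of the gradients at the three candidates. They are independent, with means at most $\nu=\sqrt\epsilon/5$. By Markov's inequality,

$$
\mathbb E\min_iX_i^2\le\nu^2+\int_\nu^\infty2t(\nu/t)^3\,dt=3\nu^2 .
$$

Let $Y_i$ be the $\mathcal U$-norm of the error of the average in step 3. Then

$$
\big(\mathbb E\max_iY_i^2\big)^{1/2}\le2\sqrt s\,b+\sigma\sqrt{3/M}\le\nu .
$$

The selection rule gives $\|\nabla f(\hat x)\|_{\mathcal U}\le\min_iX_i+2\max_iY_i$. The second moment of this quantity is at most $(\sqrt3+2)^2\nu^2\le16\epsilon/25$, and (4) completes the proof. ∎

### C. Proof of Theorem 3

We construct the hard function, establish its properties in four lemmas, and then define the oracle.

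#### 1) The hard function

Fix integers $h\ge1$, $k\ge1$ and $n\ge10^4$. Take the complete binary tree with leaves at level $0$ and root at level $h$. Number its $K=2^{h+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself. Thus the root is $K$. We write $j(v)$, or simply $j$, for the level of a node $v$.

For $0\le j\le h$, set

$$
w_j=\frac{2^j}{(j+1)^2},\qquad\ell_j=\frac{2^j}{(j+1)^3},\qquad k_j=\max\big\{n^2,\lceil k/\ell_j^2\rceil\big\}.
$$

Let $H_{-1}=0$ and $H_j=2H_{j-1}+24w_j$. Then $H_j=24\cdot2^j\sum_{i=0}^j(i+1)^{-2}\le40\cdot2^j$.

We work in dimension $d_0=2\sum_jk_j$, with two disjoint blocks of $k_j$ coordinates for each level $j$. All left children at that level share the first block, and all right children share the second. The root uses the first block of level $h$. Let $I_v$ be the block of $v$.

Each node has a unit vector $e_v$ supported on $I_v$, with entries $\pm k_j^{-1/2}$. The signs are arbitrary for now. Define

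$$
y_v(x)=k_j^{-1/4}\sum_{i\in I_v}e_{v,i}\sin\big(k_j^{1/4}x_i/\ell_j\big).
$$

We have $\partial y_v/\partial x_i=e_{v,i}\cos(k_j^{1/4}x_i/\ell_j)/\ell_j$. The second and third derivatives are diagonal, with entries bounded in absolute value by $\ell_j^{-2}$ and $\ell_j^{-3}$. Hence

$$
\|\nabla y_v\|_\infty\le k^{-1/2},\qquad\|\nabla^iy_v\|\le\ell_j^{-i}\quad(i=1,2,3).\tag{5}
$$

If the signs of $e_v$ are independent and uniform, Hoeffding's inequality gives, for every fixed $x$,

$$
\mathbb P\big(y_v(x)>1\big)\le\exp\big(-\sqrt{k_j}/2\big)\le\exp(-n/2).\tag{6}
$$

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

$$
\psi(y)=\int_{-\infty}^y\chi(12-|t|)\,dt .
$$

Then $0\le\psi\le24$, $\psi(-12)=0$, and $\psi'=1$ on $[-11,11]$. Abbreviate

$$
\lambda_v=\chi(y_v-1),\qquad\mu_v=\chi(y_v-2),\qquad\psi_v=\psi(y_v).
$$

For a leaf, let $P_v=\psi_v$. For a node $v$ with left child $a$ and right child $a'$, let

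$$
\begin{aligned}
S_v&=P_a+\mu_a\big(P_{a'}+\mu_{a'}w_j\psi_v\big),\\
P_v&=(1-\lambda_v)S_v+\lambda_v\big(2H_{j-1}+w_j\psi_v\big).
\end{aligned}\tag{7}
$$

Write $P=P_K$.

Informally, $P$ rewards increasing the variables $y_v$ in order. Once $y_v$ reaches $2$, the rewards of its descendants are replaced by a constant, so their blocks can be reused.

The first lemma treats the $y_v$ as independent variables. We write $\partial_v=\partial/\partial y_v$.

**Lemma 1.**

(a) $0\le P_v\le H_j$, and $P_v$ is nondecreasing in each variable.

(b) At any $y$, each block has at most one node with $\partial_vP\ne0$. Also, $\partial_vP\le C_*2^j$ for an absolute constant $C_*$.

(c) If $|y_v|\le11$ for all $v$ and $y_K\le3$, then $\sum_{v:\,y_v\le3}\partial_vP/w_{j(v)}\ge1$.

*Proof.* (a) The claim is clear for leaves. By induction, $S_v$ is nondecreasing and $0\le S_v\le2H_{j-1}+w_j\psi_v$. This gives the range of $P_v$. It also shows that the term obtained by differentiating $\lambda_v$ in (7) is nonnegative. Consequently,

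$$
\begin{aligned}
\partial_vP_v&\ge\big(\lambda_v+(1-\lambda_v)\mu_a\mu_{a'}\big)w_j\psi'(y_v),\\
\partial_uP_v&\ge(1-\lambda_v)\,\partial_uP_a&&\text{for $u$ in the subtree of $a$},\\
\partial_uP_v&\ge(1-\lambda_v)\mu_a\,\partial_uP_{a'}&&\text{for $u$ in the subtree of $a'$}.
\end{aligned}\tag{8}
$$

All the right sides are nonnegative.

(b) Fix $y$ and a non-leaf node $v$. There are two cases.

- If $y_a\le2$, then $\mu_a$ vanishes at $y$ together with all its derivatives. We may therefore replace $S_v$ by $P_a$. Put $v^-=a$.
- If $y_a>2$, then $P_a=2H_{j-2}+w_{j-1}\psi_a$ near $y$, including when $a$ is a leaf. Put $v^-=a'$.

In both cases, $P_v$ has the same value and derivatives at $y$ as a function

$$
\Lambda\,P_{v^-}+2^j\,\Xi .\tag{9}
$$

Here $\Lambda$ and $\Xi$ depend only on $(y_v,y_a,y_{a'})$, and $0\le\Lambda\le1$. Their partial derivatives of orders up to three are bounded by absolute constants.

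Apply (9) repeatedly along the path $K,K^-,\dots$ down to a leaf. Below the root, only one pair of siblings appears at each level, and siblings use different blocks. This proves the first assertion.

A variable at level $j$ occurs only in the functions $\Lambda,\Xi$ at levels $j$ and $j+1$, or in the final leaf reward. By (a), each occurrence contributes $O(2^j)$ to the derivative. The factors $\Lambda$ from higher levels are at most one. This proves the second assertion.

(c) For a node $v$ with $y_v\le3$, let $\Sigma_v$ be the sum of $\partial_uP_v/w_{j(u)}$ over the nodes $u$ in its subtree with $y_u\le3$. We show by induction that $\Sigma_v\ge1$, using $\psi'(y_u)=1$ for all $u$. For a leaf, $\Sigma_v=1$. Otherwise, (8) gives the following.

- If $y_a\le3$, then $\Sigma_v\ge\lambda_v+(1-\lambda_v)\Sigma_a\ge1$.
- If $y_a>3\ge y_{a'}$, then $\mu_a=1$, so $\Sigma_v\ge\lambda_v+(1-\lambda_v)\Sigma_{a'}\ge1$.
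- If $y_a,y_{a'}>3$, then $\mu_a=\mu_{a'}=1$, and the term $u=v$ is already at least $1$. ∎

Let $\phi(t)=\int_0^t\chi(t'-10)\,dt'$. The hard function is

$$
F(x)=-P(y(x))+(C_*+1)\sum_I2^j\phi\big(\|x_I\|/\ell_j\big),
$$

where $I$ ranges over the blocks and $j$ is the level of $I$. We call the second term the penalty.

Put $\alpha_v=\partial_vP/\ell_j$, so that $0\le\alpha_v\le C_*(j+1)^3$. On a block $I$, with $z=x_I/\ell_j$, Lemma 1(b) gives

$$
\nabla_IF=(C_*+1)(j+1)^3\chi(\|z\|-10)\frac z{\|z\|}-\alpha_v\ell_j\nabla_Iy_v .\tag{10}
$$

Here $v$ is the only node of that block with $\alpha_v\ne0$, and the last term is absent if there is none. The first term is zero when $\|z\|\le10$.

Below, $C_0\ge1$ is one absolute constant, large enough for Lemmas 2 and 4.

**Lemma 2 (Regularity).** We have $d_0\le C_0(k+n^2h)$ and $F(0)-\inf F\le40\cdot2^h$. At every point,

$$
\|\nabla F\|_1\le C_0\big(\sqrt k+nh^4\big),\qquad\|\nabla^2F\|\le C_0,\qquad\|\nabla^3F\|\le C_0 .
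$$

*Proof.* The dimension bound follows from $k_j\le n^2+k/\ell_j^2$ and $\sum_{j\ge0}\ell_j^{-2}<\infty$. The penalty is nonnegative and vanishes at the origin, so Lemma 1(a) bounds the gap.

By (5) and (10), $\|\nabla_IF\|\lesssim(j+1)^3$. Hence

$$
\|\nabla F\|_1\lesssim\sum_{j=0}^h(j+1)^3\sqrt{k_j}\le n\sum_{j=0}^h(j+1)^3+\sqrt k\sum_{j\ge0}\frac{(j+1)^6}{2^j}\lesssim nh^4+\sqrt k .
$$

Let $A_j^{(i)}$ be the supremum of $\|\nabla^i(P_v\circ y)\|$ over all points and all nodes at level $j$. By (5), $A_0^{(i)}\lesssim1$ for $i=1,2,3$.

Since $\ell_{j-1}\ge\ell_j/2$, the chain rule and (5) bound the $i$th derivatives in $x$ of $\Lambda$ and $\Xi$ by $O(\ell_j^{-i})$. Apply the product rule to (9), using $0\le\Lambda\le1$ and $P_{v^-}\lesssim2^j$. We obtain

$$
A_j^{(i)}\le A_{j-1}^{(i)}+O\Big(2^j\ell_j^{-i}+\sum_{l=1}^{i-1}\ell_j^{-l}A_{j-1}^{(i-l)}\Big).
$$

For $i=1$, this gives $A_j^{(1)}\lesssim(j+1)^4$. For $i=2$, the increments are then $O((j+1)^72^{-j})$, so $A_j^{(2)}\lesssim1$. For $i=3$, they are $O((j+1)^32^{-j}+(j+1)^{10}4^{-j})$, so $A_j^{(3)}\lesssim1$.

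Finally, $z\mapsto\phi(\|z\|)$ vanishes for $\|z\|\le10$. Outside this ball, the first three derivatives of $\phi$ and of the norm are bounded by absolute constants. For $i=2,3$, the $i$th derivative of the penalty is therefore $O(\sum_j2^j\ell_j^{-i})=O(1)$. ∎

**Lemma 3 (Large gradient).** If $y_K(x)\le3$, then $\|\nabla F(x)\|\ge1/3$.

*Proof.* If some block has $\|x_I\|\ge11\ell_j$, then (5) and (10) give $\|\nabla_IF\|\ge(j+1)^3\ge1$.

Suppose there is no such block. Since $y_v$ depends only on its own block and vanishes at the origin, (5) gives $|y_v|\le11$ for all $v$. As $w_j=(j+1)\ell_j$, Lemma 1(c) reads

$$
\sum_{v:\,y_v\le3}\frac{\alpha_v}{j(v)+1}\ge1 .
$$

At most two terms per level are nonzero. By the Cauchy–Schwarz inequality,

$$
\sum_{v:\,y_v\le3}\alpha_v^2\ge\frac3{\pi^2}.\tag{11}
$$

Fix $v$ with $y_v\le3$ and $\alpha_v>0$. Work in its block $I$, and put $z=x_I/\ell_j$. From $1-\cos t\le|t|$,

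$$
\|\ell_j\nabla_Iy_v-e_v\|\le k_j^{-1/4}\|z\|\le\|z\|/100\le0.11 .
$$

Integrating this estimate along the segment from the origin gives $|y_v-\langle e_v,z\rangle|\le\|z\|^2/200<1$. Thus $\langle e_v,z\rangle\le4$.

Let $p$ denote the first term in (10). Either $p=0$, or $\|z\|>10$ and $p$ is a positive multiple of $z$. In both cases $\langle e_v,p\rangle\le\|p\|/2$, so

$$
\|p-\alpha_ve_v\|^2\ge\|p\|^2-\alpha_v\|p\|+\alpha_v^2\ge\tfrac34\alpha_v^2 .
$$

It follows that $\|\nabla_IF\|\ge(\sqrt3/2-0.11)\alpha_v\ge\frac34\alpha_v$. These nodes occupy distinct blocks, so (11) gives $\|\nabla F\|^2\ge27/(16\pi^2)>1/9$. ∎

For $0\le t\le K+1$, define $F^{[t]}$ in the same way as $F$, but with $y_v$ replaced by the constant $-12$ for all $v>t$. This sets $\lambda_v=\mu_v=\psi_v=0$ for those nodes. Thus $F^{[t]}$ depends only on the vectors $e_v$ with $v\le t$, and $F^{[K]}=F^{[K+1]}=F$.

Let $t(x)$ be the largest $v$ with $y_v(x)>1$, or $0$ if there is none.

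**Lemma 4 (Chain property).** Let $t=t(x)$. Then $\nabla F(x)=\nabla F^{[t+1]}(x)$. If $t+1$ is a leaf, then $Z=\nabla F^{[t+1]}(x)-\nabla F^{[t]}(x)$ satisfies

$$
\|Z\|\le C_0,\qquad\|Z\|_\infty\le C_0/\sqrt k .
$$

*Proof.* For $v>t$, both $\lambda_v$ and $\mu_v$ vanish at $x$ together with their gradients. Replacing them by zero changes neither $\nabla F(x)$ nor $\nabla F^{[t+1]}(x)$.

Every ancestor of a node $v>t$ also exceeds $t$. After the replacement, (7) therefore shows that $F$ becomes

$$
F^{[t]}-\sum_{v>t}w_{j(v)}W_v\psi_v ,
$$

where $W_v$ is the product of the following factors:

- $\mu_a$ for each left sibling $a$ of a node on the path from $v$ to the root, including $v$ itself;
- $\mu_a\mu_{a'}$ for the children $a,a'$ of $v$, if $v$ is not a leaf.

For $v\ge2$, this product contains $\mu_{v-1}$. Indeed, if $v$ is not a leaf, then $v-1$ is its right child. If $v$ is a leaf, then $v-1$ is the left sibling of the lowest right child on its path to the root.

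Hence all terms with $v\ge t+2$ disappear. The same replacement turns $F^{[t+1]}$ into the same function, which proves the first assertion.

If $v=t+1$ is a leaf, then $Z=-\nabla(W_v\psi_v)(x)$. The factors of $W_v\psi_v$ depend on distinct blocks, and those of $W_v$ lie in $[0,1]$. By (5), $\|Z\|_\infty\lesssim k^{-1/2}$ and $\|Z\|^2\lesssim\sum_j\ell_j^{-2}\lesssim1$. ∎

#### 2) Proof (Theorem 3)

*Scaling.* Let $\delta=6\sqrt\epsilon$. Put $\rho=C_0\delta/L$ if $q=1$, and $\rho=(C_0\delta/L_2)^{1/2}$ if $q=2$. Choose

$$
h=\Big\lfloor\log_2\frac D{40\rho\delta}\Big\rfloor,\qquad k=\Big\lfloor\frac s{(12C_0)^2}\Big\rfloor,\qquad n=\max\big\{10^4,\lceil2\log(16QT_q)\rceil\big\}.
$$

Then $T_q/(2880C_0)\le2^h\le T_q$, and $n,h\lesssim\log(QT_q)$. If $C$ is large enough, (3) gives $h,k\ge1$ and

$$
C_0(k+n^2h)\le d,\qquad C_0\delta\big(\sqrt k+nh^4\big)\le B,\qquad b_0:=\frac{C_0\delta}{\sqrt k}\le C\beta .
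$$

For the middle inequality, note that $C_0\delta\sqrt k\le\sqrt{\epsilon s}/2\le B/2$, while the last condition in (3) bounds the other term by $B/2$.

Regard $F$ as a function on $\mathbb R^d$ that ignores the last $d-d_0$ coordinates, and set

$$
f(x)=\rho\delta F(x/\rho).
$$

By Lemma 2, $f\in\mathcal F_q$ for every choice of signs.

*The oracle.* Define

$$
p(\theta)=\begin{cases}\big(1+\sigma^2(\theta)/(C_0\delta)^2\big)^{-1},&b(\theta)\le b_0,\\[2pt]0,&b(\theta)>b_0.\end{cases}
$$

Since $b_0\le C\beta$, the definition of $\Gamma$ gives

$$
p(\theta)\le\frac{36C_0^2\,\kappa(\theta)}{\Gamma(C\beta)}.\tag{12}
$$

On the query $(x,\theta)$, put $z=x/\rho$ and $t=t(z)$. Draw a fresh uniform $\xi\in[0,1]$ and return

$$
g=\delta\Big(\nabla F^{[t]}(z)+\zeta\big(\nabla F^{[t+1]}(z)-\nabla F^{[t]}(z)\big)\Big).\tag{13}
$$

If $t+1$ is a leaf, take $\zeta=1/p(\theta)$ when $\xi<p(\theta)$, and $\zeta=0$ otherwise. In all other cases take $\zeta=1$.

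Lemma 4 shows that this oracle has the required profile.

- If $t+1$ is not a leaf, the answer is exactly $\nabla f(x)$.
- If $t+1$ is a leaf and $b(\theta)>b_0$, the answer is deterministic, with $\ell_\infty$ error at most $b_0$.
- If $t+1$ is a leaf and $b(\theta)\le b_0$, the answer is unbiased, with variance at most $(C_0\delta)^2(1/p(\theta)-1)=\sigma^2(\theta)$.

*An auxiliary run.* Choose all signs independently and uniformly. Run the algorithm against the following modified oracle, which keeps a counter $\tau$, initially $0$.

It answers by (13), but takes $t$ to be the largest $v\le\tau$ with $y_v(z)>1$, or $0$ if there is none. If $\tau<K$, it then increases $\tau$ by one whenever $\tau+1$ is not a leaf or $\xi<p(\theta)$.

Each answer depends only on the vectors $e_v$ indexed up to the updated counter. This is immediate if $t<\tau$. If $t=\tau<K$, the answer involves $e_{\tau+1}$ only when $\zeta\ne0$, and then the counter increases. Moreover, whether the counter increases depends only on $\tau,\theta,\xi$.

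Now condition on the algorithm's seed, the past draws $\xi$, the current counter $\tau$ and the vectors $e_1,\dots,e_\tau$. By induction on the number of calls, the next query or output is then determined, while the vectors $e_v$ with $v>\tau$ remain independent and uniform.

Let $E_1$ be the event that some query point or the output, say $x$, has $y_v(x/\rho)>1$ for a node $v$ beyond the current counter. Since $\kappa\ge1$, the run produces at most $Q+1$ points. By (6),

$$
\mathbb P(E_1)\le(Q+1)K\exp(-n/2)\le4QT_q\exp(-n/2)\le\tfrac14 .
$$

Let $E_2$ be the event that the counter reaches $K$. It must pass all $2^h$ leaves to do so, which requires at least $2^h$ calls with $\xi<p(\theta)$. Each $\xi$ is drawn after its setting is chosen. By (12) and the budget constraint, the expected number of these calls is at most

$$
\frac{36C_0^2Q}{\Gamma(C\beta)}\le\frac{36C_0^2T_q}C\le\frac{2^h}4
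$$

when $C$ is large enough. Markov's inequality gives $\mathbb P(E_2)\le1/4$.

*Conclusion.* Couple the true and auxiliary runs by using the same signs, seed and draws $\xi$. Outside $E_1$, both oracles use the same value of $t$ at every call, so the runs coincide.

Outside $E_1\cup E_2$, the output satisfies $y_K(\hat x/\rho)\le1$. Lemma 3 then gives

$$
\|\nabla f(\hat x)\|^2\ge\delta^2/9=4\epsilon .
$$

This happens with probability at least $1/2$ when the signs are random. Hence it happens with probability at least $1/2$ for some fixed choice of signs. ∎

### D. Proof of Corollary 1

For the upper bounds, use (2) with $t=\beta/80$. Under the stated conditions, $\sigma^2\lesssim\sigma_*^2$ and $m\lesssim m_*$. When $q=2$, we also have $G^2\lesssim\sigma_*^2$. Theorems 1 and 2 therefore use $O(N_*)$ calls and $O(N_*m_*)$ samples.

For the lower bounds, consider any setting with $b(\theta)\le t$.

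- Under (O1), we have $\eta^2\le t/c_1$. Hence $\sigma^2\ge c_1c_2/t$ and $m\ge c_3^2/(\eta t)^2\ge c_1c_3^2/t^3$.
- Under (O2), we have $\eta\le t/c_1$. Hence $m\ge c_1^2c_3^2/t^4$, while $\sigma^2\ge\tilde c_2$ always.

Take $t=C\beta$ and recall that $m\ge1$. It follows that $T_q\Gamma(C\beta)\gtrsim N_*$ when $\kappa=1$, and $T_q\Gamma(C\beta)\gtrsim N_*m_*$ when $\kappa=m$.

Apply Theorem 3 with $Q=\min\{N_*m_*,\,T_q\Gamma(C\beta)/C\}$. This budget is at least $1$ and satisfies (3), which proves both lower bounds. ∎

## VI. Conclusions

We determined the iteration and sample complexities of non-convex optimization with the biased gradient oracles of [1]. Both are governed by the effective dimension $\min\{d,B^2/\epsilon\}$. Suitably tuned RSG is optimal for objectives with a Lipschitz gradient, and Algorithm 2 attains the faster optimal rates for objectives with a Lipschitz Hessian.

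The lower bounds have two limitations. They require the polylogarithmic conditions (3), so they do not settle the limit $\epsilon\to0$ in a fixed dimension. They also concern the worst oracle with a given profile, and a particular finite-difference estimator may have additional structure that an algorithm can exploit.
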